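# When Wasserstein-Lipschitz Gradients Beat SGD: Minimax Rates for Convex Ambiguity Sets and Variance Reduction Without Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimization when each query returns one fresh, unlabeled stochastic gradient whose law is $L$-Lipschitz in the query point for the Wasserstein distance $W_p$.

First, let $1\le p\le2$. Suppose that the rescaled noise coordinates have laws in a known compact convex set, up to a perturbation of root mean square $\delta\ge\epsilon$. For every such set containing a centered law, we determine the minimax cost of finding an $\epsilon$-stationary point in high dimension, up to logarithmic factors in the cost and in $\epsilon$. It equals one mean estimation plus $L\Delta/\epsilon^2$ times a one-dimensional two-point modulus, where $\Delta$ is the initial gap.

Second, for $p>1$ we give an explicit dimension-free method that reduces variance when the gradients cluster around unknown moving centers. For smooth sample losses with $K$ clusters, total variance $\sigma^2$ and within-cluster variance $\delta^2$, it uses $\tilde O(\sigma^2\epsilon^{-2}+L\Delta(K^2\delta^2\epsilon^{-4}+K\sigma\epsilon^{-3}))$ queries. For $p=\infty$ and gradient laws of dimension $s\le1$ down to a resolution of about $\epsilon$, the minimax exponent is $\max\{3,2+2s\}$.

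## 1 Introduction

We seek a point with $\|\nabla f(x)\|\le\epsilon$ for the problem

$$\min_{x\in\mathbb R^d}f(x),\qquad f(0)-\inf f\le\Delta ,$$

where the norm is Euclidean. A query at $x$ returns a fresh sample $G\sim\mathbb P_x$ with mean $\nabla f(x)$. It returns no function value and no label, and the underlying data point cannot be evaluated again.

**Assumption 1** (Wasserstein-Lipschitz gradient law). *For a given $p\in[1,\infty]$ and all $x,x'$,*
$$W_p(\mathbb P_x,\mathbb P_{x'})\le L\|x-x'\|.$$

This makes $f$ $L$-smooth. It holds with $p=2$ under mean-squared smoothness, and with $p=\infty$ when every sample loss is $L$-smooth.

Hu [10] proposed this assumption with $p=1$ and derived Muon-type steps from distributionally robust subproblems. Those steps depend on the batch only through its mean. We ask what an algorithm can gain from the rest of the distribution.

The gain comes from the following effect. A change of the mean is hard to detect when it only moves a little mass between distant parts of the law. If little mass lies between those parts and $p>1$, such a change is expensive in $W_p$. The part of the mean that is costly to estimate therefore drifts slowly and rarely needs refreshing. Section 2 turns this into a minimax formula for convex ambiguity sets. Section 3 exploits it when the clusters are unknown.

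Throughout, $1/p+1/q=1$ and $0<\epsilon\le\sqrt{L\Delta}$. The letters $c,C$ denote universal constants. For a class of instances, $N(\epsilon)$ is the least query budget with which a randomized algorithm finds an $\epsilon$-stationary point with probability $2/3$ on every instance.

Both upper bounds use the same outer loop. Put
$$T=\lceil8L\Delta/\epsilon^2\rceil,\qquad J=1+\lfloor\log_2T\rfloor,\qquad\epsilon_1=\epsilon/(8J).$$
A *difference estimator of cost $b$* is a procedure $\mathrm{DIFF}(r,x',x,H',H)$, defined for $r\ge\epsilon$, that makes at most $br/\epsilon$ queries. Whenever $L\|x-x'\|\le r$ and $H',H$ are within $\epsilon$ of $\nabla f(x'),\nabla f(x)$, it must return $\nabla f(x)-\nabla f(x')$ up to error $\epsilon_1$ with probability $1-1/(6T)$.

**Algorithm 1** Descent with dyadic refreshes

1. Set $x_0=0$. With $n_0$ queries, compute $\widehat G_0$ within $\epsilon/8$ of $\nabla f(0)$ with probability $5/6$.
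2. **for** $t=1,\dots,T$ **do**
3. &emsp;**if** $\|\widehat G_{t-1}\|\le3\epsilon/4$, **return** $x_{t-1}$
4. &emsp;$x_t\leftarrow x_{t-1}-\frac{\epsilon}{2L}\widehat G_{t-1}/\|\widehat G_{t-1}\|$
5. &emsp;$t'\leftarrow t-2^j$, where $2^j$ is the largest power of two dividing $t$
6. &emsp;$\widehat G_t\leftarrow\widehat G_{t'}+\mathrm{DIFF}(2^j\epsilon,x_{t'},x_t,\widehat G_{t'},\widehat G_{t-1})$
7. **end for**

**Claim 1.** *A difference estimator of cost $b$ gives $N(\epsilon)\le n_0+JTb$.*

*Proof.* Level $j$ is used at most $T/2^j$ times, which gives the count. As long as no estimate has failed, $\widehat G_t$ contains the initial error and at most $J$ further errors. It is thus within $\epsilon/4$ of $\nabla f(x_t)$, and the next call has valid inputs. So with probability $2/3$ nothing fails.

In that case a returned point is $\epsilon$-stationary. Each step lowers $f$ by more than $\epsilon^2/(4L)-\epsilon^2/(8L)$, so $T$ steps are impossible. ∎

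We also use the standard majority rule [14]. Take independent estimates, each within $e$ of a target with probability $2/3$, and select one that is within $2e$ of more than half of them. Its error is at most $3e$, except with probability exponentially small in their number. In particular, the mean of a vector of variance $v$ can be estimated within $e$, with failure probability $\beta$, from
$$C(1+v/e^2)\log(2/\beta)\tag{1}$$
samples.

### 1.1 Earlier Work

Under bounded variance the optimal cost is $L\Delta\sigma^2\epsilon^{-4}$ [3]. Recursive variance reduction reaches $\epsilon^{-3}$ by evaluating each sample at two points [8, 9, 20]. Arjevani et al. [3] asked whether one evaluation can suffice. Theorem 3 gives a structural condition under which it does.

Methods that exploit clusters or heterogeneous clients [1, 12] know which group a sample came from. Symmetry or state-independence of the noise can restore bounded-variance rates under heavy tails [4, 17]. Here the law is unknown and changes with $x$, and the cost can fall below the bounded-variance rate.

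Several of our tools have earlier sources:

- Dyadic refresh schedules appear in [5, 20].
- The duality between two-point moduli and linear estimators goes back to Donoho and Liu [7]; see also [11, 16].
- The interval rule in Appendix A is Lepski's method [13].
- Claim 2 is related to comparisons of $W_2$ with negative Sobolev norms [15].
- Our lower bound uses hidden chains as in [3, 6]. Hiding random data in the noise and bounding relative entropy is also the approach of Zhang and Lin [19], who credit a sign encoding of Jin.

## 2 Formulation Using a Convex Ambiguity Set

Let $\mathcal C$ be a set of laws on $\mathbb R$ that is convex, is compact for $W_1$, and contains a mean-zero law $P_*$. Bounded supports and moment bounds of order greater than one give examples. The algorithm knows $\mathcal C$.

**Assumption 2** (Ambiguity set). *Let $P_{x,i}$ be the law of $\sqrt d\,(G_i-\partial_if(x))$. For every $x$,*
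$$\frac1d\sum_{i=1}^dW_2(P_{x,i},\mathcal C)^2\le\delta^2 .$$

Thus the noise is $\zeta/\sqrt d+E$, where each $\zeta_i$ has a law in $\mathcal C$ and $\mathbb E\|E\|^2\le\delta^2$. No independence is assumed. The choice $\mathcal C=\{\text{point mass at }0\}$ is the bounded-variance model.

Write $P\psi=\int\psi\,dP$, let $\mu(P)$ be the mean, and set
$$\operatorname{dev}(P)=\max\{W_2(P,\mathcal C),|\mu(P)|\},\qquad\mathcal A(a)=\{P:\operatorname{dev}(P)\le a\}.$$
The function $\operatorname{dev}^2$ is convex and lower semicontinuous. Each $\mathcal A(a)$ is convex, closed and uniformly integrable, hence compact for $W_1$.

**Definition 1** (Two distances). Let $\ell_p(P,Q)\in[0,\infty]$ be the Lipschitz constant, for $W_p$, of the mixture segment $t\mapsto(1-t)P+tQ$ on $[0,1]$. Let
$$D(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}=\sup_{\psi\in C_b(\mathbb R)}\big\{2(Q-P)\psi-(P+Q)\psi^2\big\}.\tag{2}$$

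The Le Cam divergence $D\le2$ is equivalent to the squared Hellinger distance. Also $\ell_p(P,Q)\ge|\mu(P)-\mu(Q)|$, and the sets $\{(P,Q):\ell_p\le\rho\}$ are closed and convex.

**Definition 2** (Modulus).
$$\kappa(\epsilon)=\sup\left\{\frac{\mu(Q)-\mu(P)}{\ell_p(P,Q)\,D(P,Q)}\ :\ 1\le\lambda\le\sqrt d,\ \ P,Q\in\mathcal A(\lambda\delta),\ \ \mu(Q)-\mu(P)=\lambda\epsilon\right\}.$$

About $1/D$ samples distinguish $P$ from $Q$, while moving from one to the other takes about $\ell_p/(\lambda\epsilon)$ descent steps. So $\kappa$ is a number of samples per step. The parameter $\lambda$ allows the change to be concentrated on $d/\lambda^2$ coordinates.

Let $M(\epsilon)$ be the minimax number of samples needed to estimate a mean of norm at most $\sqrt{2L\Delta}$ within $\epsilon$, with probability $2/3$, when the noise obeys Assumption 2. Put
$$\Gamma(\epsilon)=M(\epsilon)+\frac{L\Delta}{\epsilon^2}\,\kappa(\epsilon).$$

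**Theorem 1.** *Let $1\le p\le2$, $\epsilon\le\delta$ and $\Lambda=C\log^C(3dL\Delta/\epsilon^2)$. For the class defined by Assumptions 1 and 2:*

*(a) $N(\epsilon)\le\Lambda\,\Gamma(\epsilon/\Lambda)$.*

*(b) If $d\ge C(2+L\Delta\kappa(\epsilon)/\epsilon^2)^6$, then $N(\epsilon/\Lambda)\ge c\,\Gamma(\epsilon)$.*

Gradient laws need not move along mixture segments. The next claim explains why segments nevertheless decide the problem: the time average of any path can carry its flux.

**Claim 2.** *Let $p<\infty$. Let $(P_t)_{t\in[0,1]}$ be a Lipschitz path for $W_p$, with metric speed $v(t)$ and average $\bar P=\int_0^1P_t\,dt$. Then*
$$\ell_p\Big(\frac{P_0+\bar P}2,\frac{P_1+\bar P}2\Big)\le\|v\|_{L^p[0,1]}.$$

*Proof.* The metric speed exists almost everywhere, and $W_p(P_t,P_{t'})\le\int_t^{t'}v$ for $t\le t'$ [2, Theorem 1.1.2]. Extend the path to be constant on each side of $[0,1]$. For $\tau\in[0,1]$,
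$$R_\tau:=\frac12\int_{-1}^1P_{u+\tau}\,du=\frac12\bar P+\frac{1-\tau}2P_0+\frac\tau2P_1 .$$
This is the required segment. For $\tau\le\tau'$, convexity of $W_p^p$ and Minkowski's inequality give
$$W_p(R_\tau,R_{\tau'})\le\Big(\frac12\int_{-1}^1\Big(\int_\tau^{\tau'}v(u+t)\,dt\Big)^pdu\Big)^{1/p}\le(\tau'-\tau)\|v\|_{L^p}.\qquad∎$$

We record three properties of $\kappa$.

- It is nonincreasing. Replacing $P,Q$ by $(1-w)P_*+wP$ and $(1-w)P_*+wQ$ multiplies the mean gap by $w$ and $D$ by at most $w$, and does not increase $\ell_p$.
- It is at least $1/4$ when $\epsilon\le\delta$. Apply Claim 2 to the translates of $P_*$ by $(2t-1)\epsilon$.
- It is bounded independently of $d$. Cauchy–Schwarz gives
$$|(Q-P)\psi|^2\le D(P,Q)\,(P+Q)\psi^2.\tag{3}$$
The laws in $\mathcal A(\lambda\delta)$, rescaled by $1/\lambda$, are uniformly integrable over all $\lambda\ge1$. So (3), with $\psi$ a truncation of the identity, bounds $D$ from below.

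### 2.1 Support Formulation

**Theorem 2.** *Let $1\le p\le2$, $0\le s\le1$, $\epsilon\le\delta\le\sigma$ and $\gamma=\max\{s,1/p\}$. Let $S\subset[-\sigma,\sigma]$ be compact with $0\in\operatorname{conv}S$. Suppose that for each $g\in(0,\sigma]$ it is covered by at most $K_0(\sigma/g)^s$ intervals of radius $g$. If $\mathcal C$ consists of all laws on $S$, then*
$$\kappa(\epsilon)\le CK_0^2\,\sigma^{2\gamma}\delta^{2-2\gamma}/\epsilon^2 .$$
*For some such $S$ with $K_0=3$, the reverse inequality holds up to a universal constant.*

By Theorem 1, the variance $\sigma^2$ in the term $L\Delta\sigma^2\epsilon^{-4}$ is replaced by $\sigma^{2\gamma}\delta^{2-2\gamma}$. For $p=1$, the order used in [10], even a three-point support gives no gain. For every $p>1$, every support of dimension below one gives a gain polynomial in $\sigma/\delta$.

## 3 Formulation Using Unknown Clusters

We now drop convexity, and the algorithm no longer knows where the noise is concentrated.

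**Assumption 3** (Cluster profile). *For every $x$, $\mathbb E\|G-\nabla f(x)\|^2\le\sigma^2$. For every $x$ and $g>0$, some collection of at most $K(g)$ balls of radius $g$ has $\mathbb P_x$-mass at least $1-\delta^2/g^2$.*

The algorithm knows $\sigma$, $\delta\ge0$ and the function $K\ge1$. The balls and their masses are unknown and may vary with $x$.

**Theorem 3.** *Let $1<p\le\infty$ and $\epsilon\le\sigma$. Under Assumptions 1 and 3, in every dimension,*
$$N(\epsilon)\le C\frac{\sigma^2}{\epsilon^2}+CJ^7\frac{L\Delta V}{\epsilon^4},\qquad V=\sup_{g\ge\delta+\epsilon}\min\{\sigma,gK(g)\}^2\Big(\frac{\delta^2}{g^2}+\frac\epsilon g\Big)^{1/q}.$$

Suppose, for example, that at each $x$ there are $K$ centers with $\mathbb E\min_i\|G-z_i\|^2\le\delta^2$. Then $K(g)\equiv K$ is admissible. The expression defining $V$ is largest at $g=\sigma/K$, so
$$V\le\sigma^2\big(K^2\delta^2/\sigma^2+K\epsilon/\sigma\big)^{1/q}.\tag{4}$$
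For $L$-smooth sample losses we have $q=1$, and the cost is
$$\tilde O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta K^2\delta^2}{\epsilon^4}+\frac{L\Delta K\sigma}{\epsilon^3}\Big).$$
The variance between clusters has left the $\epsilon^{-4}$ term, although no sample is labeled or reused.

The estimator subtracts the following control variate from each gradient.

**Claim 3.** *Given $z_1,\dots,z_n\in\mathbb R^d$ and $g>0$, there is a map $\phi$ with $\|z-\phi(z)\|\le3gn$ for all $z$ such that, for all integrable random vectors $X,Y$,*
$$\|\mathbb E\phi(X)-\mathbb E\phi(Y)\|\le\|X-Y\|_{L^p}\,\Pr\big(\min_i\|X-z_i\|>2g\ \text{ or }\ \|X-Y\|>g\big)^{1/q}.\tag{5}$$

*Proof.* Let $\Pi$ be the projection onto the ball of radius $3g$ about the origin. Put $\phi_0=\mathrm{id}$,
$$\phi_i(z)=\phi_{i-1}(z)-\Pi\big(\phi_{i-1}(z)-\phi_{i-1}(z_i)\big),$$
and $\phi=\phi_n$. Each stage moves a point by at most $3g$. Since $\mathrm{id}-\Pi$ is 1-Lipschitz, so is every $\phi_i$.

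Hence $\phi_i$ is constant on the ball of radius $3g$ about $z_i$, and later stages preserve this. So $\phi(X)=\phi(Y)$ outside the event in (5), and Hölder's inequality finishes the proof. ∎

### 3.1 Optimality of the Convergence Rate

In this subsection $\epsilon\le\sigma$ and $\Lambda=C\log^C(3L\Delta\sigma^2/\epsilon^4)$. The notation $\tilde\Theta$ hides powers of $\Lambda$.

**Theorem 4.** *Let $1\le p\le\infty$, $\delta\le\sigma$ and $\Lambda\epsilon\le\min\{\delta,\sqrt{L\Delta}\}$. Suppose that $K\ge\Lambda$, that $K(g)$ is nonincreasing and that $gK(g)$ is nondecreasing. For all sufficiently large $d$, the class defined by Assumptions 1 and 3 has*
$$N(\epsilon)\ge\frac1\Lambda\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}+\frac{L\Delta V_0}{\epsilon^4}\Big),\qquad V_0=\sup_{\delta\le g\le\sigma}\min\{\sigma,gK(g)\}^2\Big(\frac\delta g\Big)^{2/q}.$$

**Corollary 1.** *Assume the hypotheses of Theorem 4, with $d$ sufficiently large.*

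*(a) If $p>1$ and $K$ is constant with $\sigma\epsilon/\delta^2\le K\le\sigma/\delta$, then*
$$N(\epsilon)=\tilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\,\sigma^{2/p}(K\delta)^{2/q}}{\epsilon^4}\Big).$$

*(b) If $p=\infty$, $\delta=\Lambda\epsilon$ and $K(g)=\Lambda\max\{1,\sigma/g\}^s$ with $0\le s\le1$, then*
$$N(\epsilon)=\tilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\max\{1,2s\}}\Big).$$

*Proof.* For (a), use (4) and take $g=\sigma/K$ in $V_0$. For (b), up to powers of $\Lambda$,
$$V\le\sup_{\epsilon\le g\le\sigma}\epsilon\,\sigma^{2s}g^{1-2s}=\max\{\sigma\epsilon,\ \sigma^{2s}\epsilon^{2-2s}\}.$$
Theorem 4, with $g=\delta$ in $V_0$, matches both terms. ∎

**Remark 1.** In the matrix setting of [10], gradients carry the nuclear norm and steps the operator norm. That version of Assumption 1 implies the Frobenius version. So our upper bounds give nuclear-norm stationarity after replacing $\epsilon$ by $\epsilon/\sqrt{\min\{m,n\}}$. We do not claim that this rank dependence is optimal.

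**Remark 2.** Theorem 1 counts queries only. Our lower bounds concern oracles satisfying Assumption 1, which need not be gradients of smooth sample losses. The term $K\epsilon/\sigma$ in (4) is matched only for $p=\infty$, and there only up to the factor $K$.

## A Proof of Theorem 1(a)

**Lemma 1.** *Let $a,\rho,e,n>0$. Call $P,Q\in\mathcal A(a)$ linked if $\ell_p(P,Q)\le\rho$. Suppose that every linked pair with mean gap $e$ has $D\ge1/n$. Then some $\psi\in C_b(\mathbb R)$ satisfies*
$$|(Q-P)(\mathrm{id}-\psi)|\le3e\ \text{ for all linked }P,Q,\qquad R\psi^2\le12ne^2\ \text{ for all }R\in\mathcal A(a).$$

*Proof.* The triples $(P,Q,R)$ with $P,Q$ linked and $R\in\mathcal A(a)$ form a compact convex set. Put $\beta=1/(4ne)$ and
$$\Phi=(Q-P)(\mathrm{id}-\psi)+\beta R\psi^2.$$
This is continuous and affine in the triple, and continuous and convex in $\psi$.

Fix a triple and let $m=\mu(Q)-\mu(P)$. If $m\le2e$, then $\psi=0$ gives $\Phi\le2e$. Otherwise put
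$$w=e/m<1/2,\qquad P'=(P+R)/2,\qquad Q'=P'+w(Q-P).$$
The pair $(P',Q')$ is the midpoint of the linked pairs $(P,(1-2w)P+2wQ)$ and $(R,R)$. It is therefore linked, and its mean gap is $e$. Since $P'+Q'\ge R$, formula (2) gives $\psi_0$ with
$$2w(Q-P)\psi_0-R\psi_0^2\ge1/(2n).$$
For $\psi=\psi_0/(2w\beta)$ we obtain
$$\Phi\le m-\frac1{8w^2\beta n}=m-\frac{m^2}{2e}\le0.$$

Thus $\sup\inf_\psi\Phi\le2e$. Sion's theorem [18] allows the two operations to be exchanged, because the set of triples is compact. So a single $\psi$ has $\Phi\le3e$ for all triples. Taking $P=Q$ gives the second assertion. Dropping $\beta R\psi^2$ and exchanging $P$ with $Q$ gives the first. ∎

We now build a difference estimator. Fix valid inputs $r,x',x,H',H$.

**Step 1: a scale for each coordinate.** For $t\in[0,1]$ put
$$x(t)=(1-t)x'+tx,\qquad E(t)=(1-t)(\nabla f(x')-H')+t(\nabla f(x)-H).$$
Let $P^i_t$ be the $i$th marginal law of $\sqrt d\,(G-\nabla f(x(t))+E(t))$, where $G\sim\mathbb P_{x(t)}$. At $t=0$ and $t=1$ these vectors are $\sqrt d(G-H')$ and $\sqrt d(G-H)$, which we can sample. The joint law moves at speed at most $\sqrt d(2r+2\epsilon)\le4r\sqrt d$.

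For $p\le2$, Minkowski's inequality gives $\sum_i\|Z_i\|_{L^p}^2\le\|Z\|_{L^p}^2$ for every random vector $Z$. Hence the marginal speeds $v_i$ satisfy
$$\frac1d\sum_i\|v_i\|_{L^2}^2\le16r^2.$$
Also $d^{-1}\sum_i\operatorname{dev}(P_t^i)^2\le(\delta+\epsilon)^2\le4\delta^2$ for every $t$. So the numbers
$$a_i^2=\operatorname{dev}(P_0^i)^2+\operatorname{dev}(P_1^i)^2+\int_0^1\operatorname{dev}(P_t^i)^2\,dt$$
have average at most $12\delta^2$.

Let $\mathcal L$ consist of $\sqrt d$ and the powers of two in $[1,\sqrt d]$. Let $\lambda_i$ be its least element that is at least
$$\max\{1,\ a_i/(4\delta),\ \|v_i\|_{L^2}/(4r)\}.$$
This element exists, and $d^{-1}\sum_i\lambda_i^2\le12$. The algorithm does not know the $\lambda_i$.

**Step 2: an estimate for each scale.** Put $\epsilon_2=\epsilon_1/800$. For $\lambda\in\mathcal L$, the definition of $\kappa$ lets us apply Lemma 1 with
$$a=\lambda\delta,\qquad\rho=4\lambda r,\qquad e=\lambda\epsilon_2,\qquad n=4r\kappa(\epsilon_2)/\epsilon_2\ge1.$$
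Call the resulting function $\psi_\lambda$.

Let $\lambda\ge\lambda_i$. The map $R\mapsto\frac{15}{16}P_*+\frac1{16}R$ sends $\mathcal A(4a)$ into $\mathcal A(a)$ and does not increase $\ell_p$. Apply it to the pair that Claim 2 produces from $(P^i_t)$. The result is a linked pair with difference $(P_1^i-P_0^i)/32$. Applying the same map to $P_0^i$ and $P_1^i$ controls their second moments. We get
$$|(P_1^i-P_0^i)(\mathrm{id}-\psi_\lambda)|\le96\lambda\epsilon_2,\qquad P_0^i\psi_\lambda^2,\ P_1^i\psi_\lambda^2\le192\,n\lambda^2\epsilon_2^2.$$

Draw $Cn\log(dT)$ samples at each of $x'$ and $x$. By (1) and a union bound, with probability $1-1/(6T)$ we estimate $P_0^i\psi_\lambda$ and $P_1^i\psi_\lambda$ within $2\lambda\epsilon_2$ for all $i$ and all $\lambda\ge\lambda_i$. For these pairs, the difference $u_{i,\lambda}$ of the two estimates is within $100\lambda\epsilon_2$ of
$$u_i=\sqrt d\,\big(\nabla f(x)-\nabla f(x')-H+H'\big)_i.$$

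**Step 3: choosing the scale.** Let $\hat\lambda_i$ be the least element of $\mathcal L$ for which the intervals $u_{i,\lambda}\pm100\lambda\epsilon_2$, $\lambda\ge\hat\lambda_i$, have a common point. Let $\hat u_i$ be such a point.

On the event above, $\hat\lambda_i\le\lambda_i$, and therefore $|\hat u_i-u_i|\le200\lambda_i\epsilon_2$. The output $\hat u/\sqrt d+H-H'$ has error at most $200\sqrt{12}\,\epsilon_2\le\epsilon_1$. The cost is
$$b\le CJ\kappa(\epsilon_2)\log(dT).$$

Finally, smoothness gives $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, so the majority rule allows $n_0\le CM(\epsilon/24)$. Claim 1 and the monotonicity of $M$ and $\kappa$ complete the proof. ∎

## B Proof of Theorem 3

Let $\omega(g)=\delta^2/g^2+\epsilon/g$. Given $r\ge\epsilon$, choose $g$ so that $\omega=\omega(g)$ satisfies
$$\omega^{1/q}=\epsilon_1/(6r).$$
Since $\omega(\delta+\epsilon)\ge3/4$, we have $g\ge\delta+\epsilon$. If $gK(g)>\sigma$, estimate both gradients directly within $\epsilon_1/2$ by (1). Otherwise proceed as follows.

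**Finding centers.** Put $K'=\lceil CK(g)J\rceil$ and draw $\lceil K'/\omega\rceil$ samples at $x'$. Keep a sample if it is farther than $2g$ from all samples kept so far, until $K'$ have been kept. Call a point uncovered if it is farther than $2g$ from every kept sample.

Call a sample good if it lies in one of the balls of Assumption 3. At most $K(g)$ kept samples are good. While the uncovered mass exceeds $2\omega$, a new sample is kept with conditional probability at least $2\omega$, and a kept sample is good with conditional probability at least $1/2$. The final uncovered mass therefore exceeds $2\omega$ with probability at most
$$\Pr\big(\mathrm{Bin}(\lceil K'/\omega\rceil,2\omega)<K'\big)+\Pr\big(\mathrm{Bin}(K',\tfrac12)\le K(g)\big)\le2e^{-cK'}\le\frac1{12T}.$$

**Bias.** Apply Claim 3 to the kept samples. Couple $X\sim\mathbb P_{x'}$ and $Y\sim\mathbb P_x$ with $\|X-Y\|_{L^p}\le r$. We have
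$$r/g\le(\epsilon/g)\,\omega^{-1/q}\le\omega^{1/p},$$
so $\Pr(\|X-Y\|>g)\le\omega$, also when $p=\infty$. By (5),
$$\|\mathbb E\phi(X)-\mathbb E\phi(Y)\|\le r(3\omega)^{1/q}\le\epsilon_1/2.$$

**Sampling.** With fresh samples, estimate the mean of $G-\phi(G)$ at both points within $\epsilon_1/4$, each with failure probability $1/(24T)$. Return the difference. Its error is at most $\epsilon_1$.

We have $\|G-\phi(G)\|\le3gK'$ and $1/\omega\le g/\epsilon$. So by (1), in either case the number of queries is at most
$$CJ^5\min\{\sigma,gK(g)\}^2/\epsilon^2.$$
Since $r/\epsilon=\omega^{-1/q}/(48J)$, the cost is $b\le CJ^6V/\epsilon^2$. Apply Claim 1 with $n_0\le C\sigma^2/\epsilon^2$. ∎

## C A General Lower Bound

In this appendix $T$ is a free positive integer. We build a function with $T$ stages. Each stage opens only near a secret point in $\mathbb R^k$, and that point must be learned through the noise.

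Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. Its first two derivatives are bounded independently of the dimension.

By a volume argument, the unit ball of $\mathbb R^k$ contains a set $\mathcal S$ of $2^k$ points at mutual distance at least $1/2$. Let $T\le2^k$ and fix distinct $a_1,\dots,a_T\in\mathcal S$. For secrets $b\in\mathcal S^T$ put
$$h_b(u)=-\alpha\sum_t\chi(10(u-a_t))\langle b_t,u-a_t\rangle,\qquad u_t^*=a_t+\alpha b_t .$$
Then $\nabla h_b(u)=\sum_tA_t(u)b_t$, where the matrix functions $A_t$ have disjoint supports and do not depend on $b$. Fix a universal $\alpha\le1/10$ so small that each $A_t$, and hence $\nabla h_b$, has norm and Lipschitz constant at most $1/2$.

Let $y\in\mathbb R^{Tm}$ consist of $T$ blocks of length $m$, and let $\pi_t$ be a secret index in block $t$. For $S\subseteq[T]$, let $w_S$ be the indicator vector of $\{\pi_t:t\in S\}$. For $S\ne[T]$, let $t(S)=\min([T]\setminus S)$. Define
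$$\xi(z)=\int_0^z\min\{1,2(z'-\nu)_+\}\,dz',\qquad B(y)=\tfrac12\|y\|^2-\chi(y/\varrho)\sum_t\xi(y_{\pi_t}),$$
$$\Psi_t(u,y)=\chi(u/C_1)\langle a_t,u\rangle+\chi\big(10(u-u_t^*)/\alpha\big)\,y_{\pi_t},$$
$$F(u,y)=\tfrac12\|u\|^2+C_2B(y)-\sum_{S\subsetneq[T]}\chi(10(y-w_S))\,\Psi_{t(S)}(u,y).$$
Here $\varrho=C_1\sqrt T$ and $\nu=1/(8C_2\sqrt T)$. The universal constants $C_1$ and then $C_2$ are chosen sufficiently large.

**Lemma 2.** *The function $F$ is $C$-smooth, and $(F+h_b)(0)-\inf(F+h_b)\le CT$. If $\|\nabla(F+h_b)(u,y)\|\le c_0:=\alpha/40$, then $\|y-w_{[T]}\|\le1/10$.*

*Proof.* The function $Z(y)=\sum_t\xi(y_{\pi_t})$ is 2-smooth, with $0\le Z\le\sqrt T\|y\|$ and $\|\nabla Z\|\le\sqrt T$. Hence $B$ is $C$-smooth and $B\ge-T/2$.

The terms of the last sum in $F$ have disjoint supports, on which $|y_{\pi_{t(S)}}|\le1/5$. That sum and its first two derivatives are therefore bounded by a constant $C'$ independent of $C_2$. This proves the first two assertions.

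The gradient of $\chi(y/\varrho)Z(y)$ is at most $C\sqrt T$, with $C$ independent of $C_1$. So $\|\nabla B\|\ge1$ when $\|y\|\ge\varrho$.

When $\|y\|\le\varrho$, we have $\partial_iB=y_i$ at the non-secret indices. At a secret index, $\partial_{\pi_t}B$ is within $2\nu$ of $\beta(y_{\pi_t})$, where $\beta(z)=z-\min\{1,2z_+\}$. Since $|\beta(z)|=\operatorname{dist}(z,\{0,1\})$,
$$\|\nabla B(y)\|\ge\min_S\|y-w_S\|-2\nu\sqrt T .$$
Thus, if $y$ is farther than $1/10$ from every $w_S$, then $\|\nabla_yF\|\ge C_2/20-C'\ge1$.

It remains to exclude a gradient of norm at most $c_0$ when $\|y-w_S\|\le1/10$ and $S\ne[T]$. Put $t=t(S)$, $z=y_{\pi_t}$ and $\chi_t=\chi(10(u-u_t^*)/\alpha)$. Here $\beta(z)=-|z|$, so
$$\partial_{\pi_t}F\le-C_2|z|-\chi_t+1/4 .$$
A gradient of norm at most $c_0$ forces $C_2|z|+\chi_t\le1/2$. In particular, $\|u-u_t^*\|>\alpha/10$.

Now consider
$$\Theta(u)=\tfrac12\|u\|^2-\chi(u/C_1)\langle a_t,u\rangle+h_b(u).$$
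On $\|u\|\le C_1$ it is $\frac12$-strongly convex and stationary at $u_t^*$. Outside that ball its gradient has norm at least one. Hence
$$\|\nabla_u(F+h_b)\|\ge\|\nabla\Theta(u)\|-\frac{C|z|}\alpha\ge\frac\alpha{20}-\frac{C}{\alpha C_2}>c_0,$$
a contradiction. ∎

**Lemma 3.** *Let $0<e\le\sqrt{L\Delta}$, $0<I\le2$, $\ell>0$ and $X=2+L\Delta/(e\ell I)$. Let $k\ge C\log X$ and $d\ge k+CX^5$, and let $U:\mathbb R^k\to\mathbb R^d$ be a linear isometry. Let $(\mathbb Q_\theta)_{\|\theta\|\le1}$ be laws on $\mathbb R^d$ with mean $eU\theta$ and $\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_0)\le I$. Suppose that either*

*(i) $\theta\mapsto\mathbb Q_\theta$ is $\ell$-Lipschitz for $W_p$, or*

*(ii) every $\mathbb Q_\theta$ is supported in the ball of radius $\ell$ of the range of $U$.*

*Then finding a $c_0e$-stationary point with probability $2/3$ requires at least*
$$\frac cI\Big(1+\frac{L\Delta}{e\ell}\Big)$$
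*queries. The hard instances have gap at most $\Delta$ and satisfy Assumption 1. Each of their gradient laws is a translate of some $\mathbb Q_\theta$ in case (i), and a translate of its image under a linear contraction in case (ii).*

*Proof.* In both cases $\ell\ge e$. Consider a successful algorithm with $N$ queries.

**A two-point bound.** Fix a unit vector $\theta$. Take $f(x)=\frac L2\|x\|^2\pm e\langle U\theta,x\rangle$ with oracle $Lx+Y$, where $Y\sim\mathbb Q_{\pm\theta}$. A $c_0e$-stationary point determines the sign. Pinsker's inequality gives $1/3\le2\sqrt{NI/2}$, so $N\ge1/(18I)$.

Put $T=\lfloor c_1L\Delta/(e\ell)\rfloor$ with $c_1$ a small constant. It remains to prove $N\ge T/(2I)$ when $T\ge1$. Suppose otherwise. Count the output as a final query and put $n=N+1\le X$. Our hypotheses give $k\ge8$, $T\le2^k$ and $n\le2^{k/2}$. They also give $k+Tm\le d$ for $m=\lceil CnT^3\rceil$.

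**The instances.** Choose an isometry $U':\mathbb R^{Tm}\to\mathbb R^d$ whose range is orthogonal to that of $U$. With $\eta=C\ell/L$, set
$$(u,y)=(U^\top x,U'^\top x)/\eta,\qquad f(x)=e\eta\,\big(F(u,y)+h_b(u)\big).$$
The oracle returns $e(U\nabla_uF+U'\nabla_yF)+Y$, where $Y$ is drawn as follows.

- In case (i), $Y\sim\mathbb Q_{\nabla h_b(u)}$.
- In case (ii), $Y=UA_t(u)U^\top Y'$ with $Y'\sim\mathbb Q_{b_t}$ if $u$ is in the support of $A_t$. If there is no such $t$, then $Y=0$.

The oracle is unbiased. The law of $Y$ is $\ell$-Lipschitz in $u$; in case (ii) this holds for $W_\infty$, since each $A_t$ vanishes on the boundary of its support. So $\mathbb P_x$ has Lipschitz constant at most $(Ce+\ell)/\eta\le L$. The gap is at most $Ce\eta T\le\Delta$.

Draw $b$ and $\pi$ uniformly, and reveal $\nabla F$ and $Y$ separately. Say that a query *touches* $t$ if $\|y\|\le2\varrho$ and $y_{\pi_t}>\nu$. Say that it *unlocks* $t$ if $\|u-u_t^*\|\le\alpha/5$. From the definition of $F$:

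- the terms involving $b_t$ contribute to $\nabla F$ only at queries that unlock $t$;
- the terms involving $\pi_t$ contribute only at queries that touch or unlock $t$.

**Every stage must be unlocked.** Fix $t$, and condition on all randomness except $\pi_t$. Up to and including the first query that touches or unlocks $t$, the queries follow a sequence that does not depend on $\pi_t$. Each of them touches $t$ for at most $4\varrho^2/\nu^2$ values of $\pi_t$.

So the probability that some $t$ is touched without having been unlocked earlier is at most $4nT\varrho^2/(\nu^2m)\le1/6$. By Lemma 2, a successful output touches every $t$. Thus the event $\mathcal E$ that all stages are unlocked has probability at least $1/2$.

**Unlocking needs information.** Define a reference experiment by using $\mathbb Q_0$ in the definition of $Y$, keeping $F$ unchanged. By the chain rule, the relative entropy of the real experiment with respect to the reference one is at most $NI$.

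In the reference experiment, condition on all randomness except $b$. A query that unlocks $t$ determines $b_t$, since the possible points $u_t^*$ are at least $\alpha/2$ apart. Before that query, the answers do not involve $b_t$. So on $\mathcal E$ the $T$ first unlocking times determine, inductively, the whole run and all of $b$.

At most $n^T$ values of $b$ therefore lead to $\mathcal E$. Its reference probability is at most $(n2^{-k})^T\le2^{-kT/2}$. Data processing gives
$$NI\ge\tfrac12\cdot\tfrac{kT}2\log2-\log2\ge T/2,$$
a contradiction. ∎

**Lemma 4.** *Let $P,Q,P_*$ be laws on $\mathbb R$ with $\mu(Q)-\mu(P)=e'>0$ and $\mu(P_*)=0$. Put $R_\tau=\frac{1-\tau}2P+\frac{1+\tau}2Q$. Given $\theta\in\mathbb R^k$ with $\|\theta\|\le1$, draw $j$ uniformly from $[4k]$. If $j\le k$, draw $Z_j\sim R_{\theta_j}$. Draw all other coordinates of $Z\in\mathbb R^k$ independently from $P_*$.*

*Then $\mathbb EZ$ is a constant vector plus $e'\theta/(8k)$. The law of $Z$ is $\ell_p(P,Q)$-Lipschitz in $\theta$. Its relative entropy with respect to the law at $\theta=0$ is at most $D(P,Q)$.*

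*Proof.* The mean is immediate. For the Lipschitz bound, use the same $j$ and the same other coordinates, and couple $Z_j$ optimally. For the last assertion, condition on $j$ and use
$$\mathrm{KL}(R_\tau\|R_0)\le\chi^2(R_\tau\|R_0)=\tau^2D(P,Q)/2.\qquad∎$$

## D Proof of Theorem 1(b)

Given samples $Y$ with unknown mean $\mu$, where $\|\mu\|\le\sqrt{2L\Delta}$, we can simulate the oracle $Lx+Y$ for $f(x)=\frac L2\|x\|^2+\langle\mu,x\rangle$. An $\epsilon$-stationary point $x$ gives the $\epsilon$-accurate estimate $-Lx$. Hence $N(\epsilon)\ge M(\epsilon)$.

Next take $\lambda,P,Q$ attaining half the supremum in Definition 2. Write $\ell_0=\ell_p(P,Q)$ and $I=D(P,Q)$. Put
$$k=\lceil C\log(2+L\Delta\kappa(\epsilon)/\epsilon^2)\rceil,\qquad n_1=\lceil d/(2k\lambda^2)\rceil,\qquad\rho=\sqrt{n_1/d}.$$
Then $kn_1\le d$ and $1/(\lambda\sqrt{2k})\le\rho\le1/\lambda$.

Take $Z$ from Lemma 4 and form $k$ disjoint groups of $n_1$ coordinates. Place $Z_j/\sqrt d$ on every coordinate of group $j$. On the remaining coordinates place independent draws from $P_*$, divided by $\sqrt d$. Let $U$ have the normalized group indicators as columns. After a fixed translation, these laws satisfy case (i) of Lemma 3 with
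$$e=\frac{\rho\lambda\epsilon}{8k}\in\Big[\frac\epsilon{12k^{3/2}},\epsilon\Big],\qquad\ell=\rho\ell_0 .$$

By convexity, the law of $Z_j$ lies in $\mathcal A(\lambda\delta/\sqrt{4k})$. Its centered version is therefore within $\lambda\delta/\sqrt k$ of $\mathcal C$. The average squared distance over all coordinates is at most $(kn_1/d)\lambda^2\delta^2/k\le\delta^2$. So Assumption 2 holds.

We have $X\le2+16k^2L\Delta\kappa(\epsilon)/\epsilon^2$, so the conditions on $k$ and $d$ in Lemma 3 are met. It gives
$$N(c_0e)\ge\frac{cL\Delta}{e\ell I}\ge c\,\frac{L\Delta}{\epsilon^2}\cdot\frac{\lambda\epsilon}{\ell_0I}\ge\frac c2\cdot\frac{L\Delta}{\epsilon^2}\,\kappa(\epsilon).$$
Since $k\le C\log d$, we have $c_0e\ge\epsilon/\Lambda$. Combining the two bounds proves the assertion. ∎

## E Proof of Theorem 2

**Upper bound.** Take an admissible pair with $\ell=\ell_p(P,Q)<\infty$. Write $a=\lambda\delta$, $e=\lambda\epsilon$ and $w=e/\ell\le1$. We must bound $w/D$. Inequality (3) with $\psi=\mathrm{id}$ gives
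$$1/D\le2(\sigma+a)^2/e^2.\tag{6}$$
This suffices if $p=1$ or $a>\sigma$. Otherwise choose $g\ge a$ with $(a/g)^{2/q}=w/2$.

If $g>\sigma$, then (6) gives $w/D\le16\sigma^2(a/\sigma)^{2/q}/e^2$.

If $g\le\sigma$, apply Claim 3 to the centers of a radius-$g$ cover of $S$. Every law on the segment from $P$ to $Q$ gives mass at most $a^2/g^2$ to points farther than $g$ from $S$. Cut the segment into $n$ equal pieces, apply (5) to each, and let $n\to\infty$. This yields
$$|(Q-P)\phi|\le\ell(a/g)^{2/q}=e/2.$$
So $\psi=\mathrm{id}-\phi$ has $(Q-P)\psi\ge e/2$ and $|\psi|\le3K_0\sigma^sg^{1-s}$. By (3),
$$\frac wD\le CK_0^2\,\frac{\sigma^2}{e^2}\Big(\frac g\sigma\Big)^{2-2s}\Big(\frac ag\Big)^{2-2/p}.$$

In both cases $w/D\le CK_0^2\sigma^{2\gamma}a^{2-2\gamma}/e^2$. This bound is largest at $\lambda=1$.

**Lower bound.** We use two atoms joined by a thin uniform bridge.

**Lemma 5.** *Let $0<e'\le\delta\le g\le r$, with $r$ a multiple of $g$. There are laws $P,Q$ on $[-r,r]$ with means $\mp e'/2$, each with mean squared distance at most $\delta^2$ from the grid $g\mathbb Z\cap[-r,r]$, such that*
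$$D(P,Q)\le(e'/r)^2,\qquad\ell_p(P,Q)\le4e'(g/\delta)^{2/q}.$$

*Proof.* Put $m=\delta^2/(4g^2)$ and let $W$ be uniform on $[-r/m,r/m]$. For $|\tau|\le1/2$, clip $W+\tau r/m$ to $[-r,r]$. The result has mass $m$ spread uniformly on the interval, and atoms of mass $(1-m\pm\tau)/2$ at $\pm r$. Its law is affine in $\tau$, and its mean is $\tau r$.

Let $P,Q$ correspond to $\tau=\mp e'/(2r)$. The mean squared distance from the grid is at most $mg^2$, and $D=(e'/r)^2/(2(1-m))$. The derivative of the clipped variable in $\tau$ is $r/m$ with probability $m$ and zero otherwise. Its $L^p$ norm is $rm^{-1/q}$, so $\ell_p\le e'm^{-1/q}$. ∎

Let $S$ be this grid and take $e'=\epsilon$. Then
$$\kappa(\epsilon)\ge\tfrac14(r/\epsilon)^2(\delta/g)^{2/q}.$$

If $\gamma=1/p$, take $g=r=\sigma$, so that $S$ has three points.

If $\gamma=s$, take $g=\delta$ and $r=\delta\lfloor(\sigma/\delta)^s\rfloor$. This grid has at most $3(\sigma/\delta)^s$ points. For $\delta\le g'\le\sigma$ it is covered by at most $r/g'+1\le2(\sigma/g')^s$ intervals of radius $g'$.

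Both choices have $K_0=3$ and attain the bound. ∎

## F Proof of Theorem 4

Put $k=\lceil C\log(3L\Delta\sigma^2/\epsilon^4)\rceil$, $e=\epsilon/c_0$ and $e'=8ke$. By the choice of $\Lambda$, we have $e'\le\min\{\delta,\sqrt{L\Delta}\}$ and $K\ge3k$.

We apply Lemma 4 twice, with $P_*$ the point mass at zero, so that $Z$ lies on the coordinate axes. In both applications the parameter $X$ of Lemma 3 is at most $2+L\Delta\sigma^2/\epsilon^4$.

**The first two terms.** Let $P,Q$ be the laws on $\{\pm\sigma\}$ with means $\mp e'/2$. Then $D\le I:=(e'/\sigma)^2$. The vector $Z$ takes at most $2k+1$ values, all of norm at most $\sigma$. The same holds for its images under linear contractions, so Assumption 3 is satisfied. Case (ii) of Lemma 3, with $\ell=\sigma$, gives
$$N(\epsilon)\ge c\,\frac{\sigma^2}{e'^2}\Big(1+\frac{L\Delta}{e\sigma}\Big).$$

**The third term.** Fix $g\in[\delta,\sigma]$ and put
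$$n=\lfloor\min\{K(g)/(3k),\sigma/g\}\rfloor\ge1,\qquad r=ng\ge\frac{\min\{\sigma,gK(g)\}}{6k}.$$
Take $P,Q$ from Lemma 5. Then $\|Z\|\le\sigma$, and $Z$ has mean squared distance at most $\delta^2$ from a set of $2kn+1\le K(g)$ points.

For radii $g'\le g$, Assumption 3 follows from Markov's inequality and $K(g')\ge K(g)$. For $g'>g$, the entire support is covered by at most
$$k\Big(\frac r{g'}+1\Big)\le\frac{gK(g)}{3g'}+k\le K(g')$$
balls of radius $g'$. Case (i) of Lemma 3, with $I=(e'/r)^2$ and $\ell=4e'(g/\delta)^{2/q}$, gives
$$N(\epsilon)\ge c\,\frac{L\Delta\,r^2(\delta/g)^{2/q}}{e\,e'^3}.$$
Take the supremum over $g$ and combine with the first bound. Since $e'\le Ck\epsilon$, all losses are absorbed by $\Lambda$. ∎
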